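# Doubly logarithmic complexity of a variable metric method for fixed-degree convex polynomials with linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimization of a convex polynomial of fixed degree in $n$ variables, subject to $m$ linear inequalities, is considered. Work is measured in unit-cost arithmetic operations and calls to a linear programming solver. A variable metric method is introduced for solvable problems with $L$-bit integer data. With work polynomial in $m$, $n$ and $\log L$, it finds the constraints that are active at the least-norm solution, the sign of the optimal value, and a point from which a Newton iteration converges quadratically. Accuracy $\varepsilon$ then costs $\mathrm{poly}(m,n)\log\log(1/\varepsilon)$ further operations, and this order in $\varepsilon$ is optimal. Uniqueness, strict complementarity, regularity and nonsingularity are not assumed. When combined with the recent strongly polynomial algorithm for linear programming, the results show that identifying active constraints is polynomial-time equivalent to PosSLP for every degree bound of at least four.

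**Key words:** Linearly constrained optimization, variable metric, convex polynomials, degeneracy, arithmetic complexity.

**AMS Subject Classification:** 90C25, 90C60, 65K05, 68Q25.

## 1 Introduction

Let $f$ be a polynomial of degree at most $d$ that is convex on $\mathbb R^n$. Our subject is the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ x\in\Omega=\{x\in\mathbb R^n\mid Ax\le b\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$. The bound $d\ge2$ is fixed throughout. Convexity and the existence of a solution are assumed, not tested. An *operation* is an exact addition, subtraction, multiplication, division or comparison.

Andreani, Birgin, Martínez and Yuan [3] studied inexact variable metric methods for smooth objective functions on $\Omega$. They proved that the Newton version eventually identifies the active constraints and converges quadratically. Their hypotheses include an isolated stationary point, strict complementarity, independent active constraints and positive definite Hessians. The length of the initial phase is not estimated. We ask whether the same conclusions can be reached without these hypotheses, after an initial phase of polynomial length.

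Two kinds of global bounds are available. Slot, Steurer and Wiedmer [17] solve (1) to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. This does not identify the active constraints, because a positive slack can be doubly exponentially small. Renegar [14, 15] obtains the order $\log\log(1/\varepsilon)$ for general algebraic problems, with a factor that is exponential in $n$. Ye [21] obtains that order for a class of scalar equations.

For certain separable quadratic problems, the operation count can be made independent of the data [8, 20]. Hochbaum [11] observed that this is impossible for higher degrees. For linear programming it was achieved in 2026 by OpenAI; see [18].

We obtain polynomial dependence on the dimensions together with doubly logarithmic dependence on the accuracy. For $L$-bit integer data, Theorem 7.1 identifies the constraints active at the least-norm solution and approximates that solution within $\varepsilon$ using

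$$\mathrm{poly}(m,n)\,\big(\log^6L+\log\log(1/\varepsilon)\big)$$

operations and $\mathrm{poly}(m,n)\log^3L$ linear programs. To our knowledge, such a bound is new even for unconstrained convex quartics. It is not a bound on bit operations. Bit complexity is treated in Theorem 8.1, the only result that uses [18].

The analysis rests on two facts. First, a strongly convex polynomial is close to a weighted homogeneous polynomial at all levels far from $O(n)$ exceptional ones. At those levels its minimizer can be predicted by linear least squares. Second, a simple rule for predicting the active constraints either doubles the progress of the preceding iteration or fails, and it can fail only a few times.

Several ingredients have precedents.

- Fitting Euler's identity, with a scalar degree, is due to Jacobson and Oksman [12].
- Lemma 2.1 belongs to the theory of convex functions of finite type [7]. Lemma 5.2 is a uniform, multiscale counterpart of the local expansion of Schulz [16].
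- Algorithm 3.1 uses the column exchanges of barycentric spanners [4].
- Section 6 borrows ideas from the max central path [1] and from Tapia indicators [9].
- Section 7 uses deflation [13]. As in [2, 10], it obtains exact answers from very accurate approximations and separation bounds.

Sections 2–4 develop the metric and the basic subproblem. Section 5 treats unconstrained minimization and Section 6 incorporates the inequalities. Exact identification and quadratic convergence are proved in Section 7, and lower bounds in Section 8. Section 9 contains final remarks.

**Notation.**

Logarithms are in base 2, and $\nu=m+n+1$.

Constants in $O(\cdot)$ depend only on $d$ and can be computed from it.

We write $\mathrm{poly}$ for $\nu^{O(1)}$, and $a\lesssim a'$ for $a\le\nu^{O(1)}a'$.

$\|\cdot\|$ is the Euclidean norm. For a polynomial it is the norm of the coefficient vector.

$\partial_vF=v^T\nabla F$, and $s(x)=b-Ax$.

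$f_*$ is the optimal value of (1), and $e(x)=f(x)-f_*$.

## 2 Convex polynomials

Every monomial of a polynomial $F$ of degree at most $d$ involves at most $d$ variables. Setting the other variables to zero and using equivalence of norms gives

$$\|F\|\lesssim\max_{\|u\|_\infty\le1}|F(u)|\lesssim\|F\|.\tag{2}$$

Hence, when a box centered at the origin is dilated by $R\ge1$, the maximum of $|F|$ on it grows by a factor $\lesssim R^d$.

Define $D(y,x)=f(y)-f(x)-\nabla f(x)^T(y-x)\ge0$.

**Lemma 2.1.** *There is $C\ge1$, depending only on $d$, such that for all $x,y,z,h\in\mathbb R^n$ and $\tau\in\mathbb R$,*

$$D(x+\tau h,x)\le C\max\{\tau^2,|\tau|^d\}\,D(x+h,x),\tag{3}$$

$$D(y,x)\le C\,[D(y,z)+D(x,z)].\tag{4}$$

*In particular, $D(y,x)\le C\,D(x,y)$.*

*Proof.* The polynomial $p(r)=h^T\nabla^2f(x+rh)h$ is nonnegative, and

$$D(x+\tau h,x)=\int_0^\tau(\tau-r)p(r)\,dr.$$

The expression $\int_0^1(1-r)|p(r)|\,dr$ is a norm on polynomials of degree at most $d-2$. So the coefficients of $p$ are $O(D(x+h,x))$, which gives (3).

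Let $\phi=D(\cdot,z)$. This function is convex and nonnegative, and it differs from $f$ by an affine function. Therefore

$$D(y,x)\le D(y,x)+D(2x-y,x)=\phi(y)+\phi(2x-y)-2\phi(x).$$

The point $2x-y$ is the midpoint of $z+4(x-z)$ and $z-2(y-z)$. Convexity and (3) give (4), after enlarging $C$. □

If $x_*$ solves (1) with multipliers $\lambda_*\ge0$, the KKT conditions give

$$e(x)=\lambda_*^Ts(x)+D(x,x_*)\qquad\forall\,x\in\mathbb R^n.\tag{5}$$

Thus $D(x,x_*)\le e(x)$ on $\Omega$.

Put $\Gamma=C_1\nu^2$, where $C_1$ is a sufficiently large integer depending only on $d$. The following assumption is in force until Theorem 6.1, where strong convexity is removed.

**Assumption A** *(Bounded data)*

An integer $B\ge\Gamma$ is given. The coefficients of $f$ and the entries of $A$ and $b$ have absolute value at most $2^B$. Moreover, $b_i\ge2^{-B}$ for all $i$, and $\nabla^2f(x)\succeq2^{-B}I$ for all $x$.

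Under this assumption the solution $x_*$ is unique, $0\in\Omega$ and $e(0)\le2^{4B}$. Every point with $f(x)\le f(0)+2^{O(B)}$ has norm at most $2^{O(B)}$. An integer power $2^t$ with $|t|=O(B)$ costs $O(\log B)$ operations.

## 3 Computing the metric

At a degenerate point the Hessian does not describe the sets $\{y\mid D(y,x)\le\delta\}$. We compute their shape directly.

Let $\|x\|\le2^{O(B)}$ and $|\log\delta|=O(B)$. These bounds hold in every later use. Define the even convex polynomial

$$\Theta(h)=\frac{D(x+h,x)+D(x-h,x)}{2C(1+C)\delta}.$$

**Algorithm 3.1: Metric at $x$ for the tolerance $\delta$**

Start with the first matrix $E$ in the sequence $\frac12I,\frac14I,\frac1{16}I,\dots$, obtained by squaring, whose columns all satisfy $\Theta\le1$.

**Step 1.** *Find a flat direction*

Expand $F(u)=\Theta(Eu)$. For each $i$, minimize $\|\partial_vF\|$ subject to $v_i=1$. Keep a pair $(i,v)$ with the smallest value.

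**Step 2.** *Exchange a column*

If $F(2v)>1$, stop. Otherwise, let $R$ be the last term of $2,4,16,256,\dots$ with $F(Rv)\le1$. Replace column $i$ of $E$ by $REv$ and go to Step 1.

**Lemma 3.1.** *Algorithm 3.1 uses $\mathrm{poly}\cdot\log^2B$ operations. There are integers $K_0,K=\mathrm{poly}$, known in advance, such that $T(x,\delta)=x+K_0E[-1,1]^n$ satisfies*

$$\{y\mid D(y,x)\le2C\delta\}\subset T(x,\delta)\subset\{y\mid D(y,x)\le K\delta\}.\tag{6}$$

*Proof.* Step 1 consists of $n$ linear least-squares problems. Their values are positive, by strong convexity. The selected vector has $\|v\|_\infty=1$, since otherwise some $v/v_j$ would be better.

The set $U=\{u\mid F(u)\le1\}$ is compact, convex and symmetric. It contains the unit coordinate vectors, and hence $[-1/n,1/n]^n$. Let $\rho$ be the largest sup-norm on $U$, and choose $w\in U$ with some $w_j=\rho$.

For $u\in U/2$ we have $u\pm w/2\in U$. Convexity and $F\ge0$ give $|\partial_wF(u)|\le2$. By (2) and the choice of $v$,

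$$\|\partial_vF\|\le\|\partial_{w/\rho}F\|\lesssim1/\rho.$$

Integrating from $0$ to $v$ gives $F(v)\lesssim1/\rho$. By (3), there is $K_1=\mathrm{poly}$ with $F(Rv)\le K_1R^d/\rho$ for all $R\ge1$.

If the algorithm stops, then $\rho\le K_0:=2^dK_1$. If it exchanges a column, then $F(R^2v)>1$, so $\rho\le K_1R^{2d}$.

Let $\Delta\ge0$ be the logarithm of the ratio between the volumes of $U$ and the unit $\ell_1$ ball. Initially $\Delta=O(nB)$. An exchange decreases $\Delta$ by $\log R\ge1$, and before the exchange

$$\Delta\le n\log(n\rho)\le n\,(\log(nK_1)+2d)\log R.$$

So there are $\mathrm{poly}\cdot\log B$ exchanges. Each tries $O(\log B)$ values of $R$.

If $D(y,x)\le2C\delta$, then $\Theta(y-x)\le1$ by (3). This proves the first inclusion in (6). The second follows from $[-K_0,K_0]^n\subset nK_0U$ and (3). □

By (4) and (6),

$$D(x,z)\le\delta\ \text{ and }\ D(y,z)\le\delta\quad\Longrightarrow\quad y\in T(x,\delta).\tag{7}$$

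## 4 The linear subproblem

The metric enters the method through the linear program

$$\text{Minimize }\nabla f(x)^T(y-x)\ \text{ subject to }\ y\in\Omega\cap T(x,\delta).\tag{8}$$

If $m=0$, its solution is explicit.

**Lemma 4.1.** *Let $y$ denote a solution of (8), and $-\psi$ its optimal value.*

*(a) If $x\in\mathbb R^n$ and $D(x,x_*)\le\delta$, then (8) is feasible and $e(y)\le K\delta$.*

*(b) If $x\in\Omega$ and $\psi<\delta$, then $e(x)<\delta$.*

*(c) If $x\in\Omega$ and $\psi\ge\delta$, then the feasible point $x+(y-x)/(2CK)$ decreases $f$ by at least $\delta/(4CK)$.*

*Proof.* In (a), $x_*$ is feasible for (8) by (7). Hence

$$f(y)\le f(x)+\nabla f(x)^T(x_*-x)+K\delta\le f_*+K\delta.$$

For (b), suppose $e(x)\ge\delta$ and put $z=x+(\delta/e(x))(x_*-x)$. Then $D(z,x)\le(\delta/e(x))D(x_*,x)\le C\delta$, so $z$ is feasible for (8). Also $\nabla f(x)^T(z-x)\le-\delta$. Thus $\psi\ge\delta$.

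For (c), (3) and (6) give $f(x+\tau(y-x))\le f(x)-\tau\delta+CK\tau^2\delta$ for $\tau\in[0,1]$. □

A point $x\in\Omega$ *passes at level $t$* if $\psi<\delta$ for $\delta=2^{-t}$. A pair $(x,t)$, with $t$ an integer, is *certified* if $x\in\Omega$, $f(x)\le f(0)$ and $e(x)\le2^{-t}$.

**Algorithm 4.1: Accepting a trial point**

A certified pair $(x,t)$ with $-4B\le t<B$ and a trial point $\tilde x\in\Omega$ are given. Let $x'$ be whichever of $x,\tilde x$ has the smaller objective value.

**Step 1.** *Estimate the level*

If $x'$ passes at level $B$, return $(x',B)$. Otherwise, use bisection on $[t,B]$ to find $t'$ such that $(x',t')$ is certified and $x'$ fails at level $t'+1$.

**Step 2.** *Gain $\Gamma$ more levels*

For $j=t'+1,\dots,t'+\Gamma$, repeat the step of Lemma 4.1(c), with $\delta=2^{-j}$, until the current point passes at level $j$. Return the final point and the level $t'+\Gamma$.

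**Lemma 4.2.** *Algorithm 4.1 uses $\mathrm{poly}\cdot\log B$ subproblems (8) and $\mathrm{poly}\cdot\log^3B$ operations. It returns a certified pair $(x^+,t^+)$ with $t^+\le2B$. Either $t^+\ge B$, or*

$$t^+\ge t+\Gamma\quad\text{and}\quad2^{-t^+}\le e(\tilde x).\tag{9}$$

*Proof.* By Lemma 4.1, each level of Step 2 needs at most $8CK$ descent steps. The failure at level $t'+1$ implies

$$e(\tilde x)\ge e(x')\ge2^{-t'}/(8CK)\ge2^{-t'-\Gamma}.$$

The operation count follows from Lemma 3.1. □

It remains to produce trial points that gain many levels at once.

## 5 Unconstrained minimization

In this section $\Omega=\mathbb R^n$, and $S(t)=\{y\mid e(y)\le2^{-t}\}$ for $t\in\mathbb R$.

A function that is weighted homogeneous about its minimizer satisfies Euler's identity $f-f_*=\nabla f^TX$, where $X$ is an affine vector field vanishing at $x_*$. This identity is linear in the unknowns $f_*$ and $X$.

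**Algorithm 5.1: Euler method**

Set $(x_0,t_0)=(0,-4B)$. While $t_k<B$, perform the following steps.

**Step 1.** *Fit Euler's identity*

Compute $T(x_k,2^{-t_k})=x_k+W[-1,1]^n$, and put $F(u)=2^{t_k}f(x_k+Wu)$. By linear least squares, find a matrix $M$, a vector $q$ and a scalar $\varphi$ that minimize the coefficient norm of

$$F(u)-\varphi-\nabla F(u)^T(Mu-q).$$

**Step 2.** *Move to the zero of the field*

Put $\tilde x=x_k+WM^{-1}q$ if $M$ is nonsingular, and $\tilde x=x_k$ otherwise. Obtain $(x_{k+1},t_{k+1})$ from Algorithm 4.1.

The next lemma shows that any good fit is useful, with no bound on $M$.

**Lemma 5.1.** *Let $X$ be an affine vector field, and suppose that $|f-\varphi-\nabla f^TX|\le\eta2^{-t}$ on $S(t)$, where $\eta<1/2$. Then $X$ has a unique zero $z$, and $e(z)\le2\eta2^{-t}$.*

*Proof.* Evaluating at $x_*$ gives $|f_*-\varphi|\le\eta2^{-t}$. Hence

$$|e-\nabla f^TX|\le2\eta2^{-t}\quad\text{on }S(t).\tag{10}$$

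In particular, $\nabla f^TX>0$ on the boundary of $S(t)$.

Apply Brouwer's theorem to the projection of $y-X(y)$ onto $S(t)$. It gives $z\in S(t)$ such that $-X(z)$ lies in the normal cone at $z$. At a boundary point this cone is generated by $\nabla f(z)$, which would give $\nabla f(z)^TX(z)\le0$. So $z$ is interior and $X(z)=0$.

A second zero would give a line of zeros, and that line would meet the boundary. Thus $z$ is unique. The bound on $e(z)$ follows from (10). □

**Lemma 5.2.** *There is a set $\Sigma\subset\mathbb R$ of $O(n)$ points with the following property. If $\operatorname{dist}(t,\Sigma)\ge J\ge\Gamma$, there are an affine field $X$ and a parallelepiped, centered at $x_*$ and containing $S(t)$, on which*

$$|e-\nabla f^TX|\lesssim2^{-t-J/(2\,d!)}.\tag{11}$$

*Proof.* Translate so that $x_*=0$, and define $V(t)=\log\operatorname{vol}S(t)$.

*Interpolation between two levels.* By (3) and convexity, $-S(t)\subset C\,S(t)$. John's theorem, applied to $S(t)\cap-S(t)$, gives an ellipsoid centered at $0$ that lies in $S(t)$ and whose dilation by $C\sqrt n$ contains $S(t)$.

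Fix $t_-<t_+$, and choose linear coordinates $h$ that diagonalize both corresponding ellipsoids. We obtain boxes $P(t_\pm)=\{h\mid|h_i|\le r_i(t_\pm)\ \forall i\}$ with

$$P(t_\pm)\subset S(t_\pm)\subset Cn\,P(t_\pm).$$

For intermediate $t$, define $P(t)$ by making each $\log r_i(t)$ affine in $t$. Denote its slope by $-w_i$.

Write $e(h)=\sum_{2\le|\alpha|\le d}c_\alpha h^\alpha$, and put $c_\alpha(t)=2^tc_\alpha r(t)^\alpha$. By (2), $|c_\alpha(t_\pm)|\lesssim1$. When $c_\alpha\ne0$, the function $\log|c_\alpha(t)|$ is affine with slope $1-\alpha^Tw$. Therefore $|c_\alpha(t)|\lesssim1$ on all of $[t_-,t_+]$.

It follows that $e\lesssim2^{-t}$ on $P(t)$. By convexity, for some $K_2=\mathrm{poly}$,

$$P(t)/K_2\subset S(t).\tag{12}$$

Since $\log\operatorname{vol}P(t)$ is affine, $V$ lies at most $O(n\log\nu)$ below any of its chords. Its concave envelope $\hat V$ therefore satisfies

$$V\le\hat V\le V+O(n\log\nu).$$

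*The exceptional levels.* For $r\ge0$ we have $2^{-r}S(t)\subset S(t+r)\subset S(t)$. So $V$ is nonincreasing and $n$-Lipschitz on $\mathbb R$. Since $\hat V$ is concave and $\hat V-V$ is bounded, all slopes of $\hat V$ lie in $[-n,0]$.

Put $\gamma=1/(4d^2\,d!)$, and let $\Sigma$ be the set of jumps of $\lfloor\hat V'_+/\gamma\rfloor$, where $\hat V'_+$ is the right derivative. This set has $O(n)$ points.

Now let $\operatorname{dist}(t,\Sigma)\ge J\ge\Gamma$, and take $t_\pm=t\pm J$. The slope of $\hat V$ varies by at most $\gamma$ on $(t_-,t_+)$. Hence

$$V(t)\le\log\operatorname{vol}P(t)+\gamma J/2+O(n\log\nu).\tag{13}$$

Suppose that $S(t)$ contains a point with $|h_i|=\rho\,r_i(t)$. By (12), it contains the pyramid with this apex over the section $h_i=0$ of $P(t)/K_2$. The volume of the pyramid is at least $\rho\operatorname{vol}P(t)/(2nK_2^n)$. By (13) and $J\ge\Gamma$, we get $\rho<2^{\gamma J}$. Thus

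$$S(t)\subset\operatorname{Int}\big(2^{\gamma J}P(t)\big).\tag{14}$$

*The weights.* The bounds at the two endpoints give

$$|c_\alpha(t)|\lesssim2^{-|1-\alpha^Tw|J}.\tag{15}$$

By (14), $e>2^{-t}$ at the point of axis $i$ with $h_i=2^{\gamma J}r_i(t)$. So, for some $k_i\in\{2,\dots,d\}$, the monomial $h_i^{k_i}$ has $|c_\alpha(t)|\ge2^{-d\gamma J}/d$. Comparing with (15) and using $J\ge\Gamma$, we obtain $|1-k_iw_i|\le2d\gamma$. Hence $|w_i-1/k_i|\le d\gamma$.

Let $\omega(\alpha)=\sum_i\alpha_i/k_i$, which is an integer multiple of $1/d!$. If $\omega(\alpha)\ne1$, then

$$|1-\alpha^Tw|\ge1/d!-d^2\gamma.$$

Take $X(h)=(h_1/k_1,\dots,h_n/k_n)$. Then

$$e-\nabla e^TX=\sum_\alpha(1-\omega(\alpha))\,c_\alpha h^\alpha.$$

By (15), the absolute value of this sum on $2^{\gamma J}P(t)$ is $\lesssim2^{-t-(1/d!-d^2\gamma-d\gamma)J}$. This gives (11). □

**Theorem 5.1.** *Under Assumption A, with $\Omega=\mathbb R^n$, Algorithm 5.1 finds $x$ with $e(x)\le2^{-B}$ and $f(x)\le f(0)$ in $O(n\log B)$ iterations and $\mathrm{poly}\cdot\log^4B$ operations.*

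*Proof.* Add $t_0$ to $\Sigma$, so that $J=\operatorname{dist}(t_k,\Sigma)=O(B)$. Suppose first that $J\ge\Gamma$.

By (4) and (6), $e\lesssim2^{-t_k}$ on $T(x_k,2^{-t_k})$. So this region lies in a dilation of $S(t_k)$ about $x_*$ by a factor $\mathrm{poly}$. By (2), estimate (11) remains valid on it, with a larger polynomial factor.

The least-squares residual in Step 1 therefore has coefficient norm $\lesssim2^{-J/(2\,d!)}$. Put $c=1/(4\,d!)$. Since $J\ge\Gamma$, the residual is at most $\frac12\,2^{-cJ}$ in absolute value on the unit cube.

By (7), $S(t_k)\subset T(x_k,2^{-t_k})$. Lemma 5.1 now shows that $M$ is nonsingular and $e(\tilde x)\le2^{-t_k-cJ}$.

By (9), whether or not $J\ge\Gamma$, every iteration except the last satisfies

$$t_{k+1}-t_k\ge\max\{1,\ c\operatorname{dist}(t_k,\Sigma)\}.$$

For each $\sigma\in\Sigma$ and $j\ge0$, only $O(1)$ levels $t_k$ can have $\sigma$ as nearest point at a distance in $[2^j,2^{j+1})$. The same holds for distances below $1$. This gives $O(n\log B)$ iterations, and Lemma 4.2 bounds the cost of each. □

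## 6 Minimization with linear inequalities

Fix multipliers $\lambda_*$ and put $s_*=s(x_*)$. Trial points will come from the convex polynomials

$$f_p(x)=f(x)+\tfrac12\sum_ip_is_i(x)^2,\qquad p_i>0.$$

**Lemma 6.1.** *If $f_p(\hat x)\le\min_{\mathbb R^n}f_p+\zeta$, then*

$$D(\hat x,x_*)\le\zeta+\tfrac12\sum_i\big(p_i[s_*]_i^2+[\lambda_*]_i^2/p_i\big).$$

*Proof.* By (5) and completion of squares,

$$f_p(\hat x)-f_*\ge D(\hat x,x_*)-\tfrac12\sum_i[\lambda_*]_i^2/p_i.$$

Compare this with $f_p(x_*)-f_*=\frac12\sum_ip_i[s_*]_i^2$. □

To choose $p$ we need upper bounds on $s_*$ and $\lambda_*$. For a certified pair $(x_k,t_k)$ with $-4B\le t_k\le2B$, put $\delta_k=2^{-t_k}$ and $H=K+2$. With $m$ linear programs, compute

$$\bar s_i^{\,k}=\max\{s_i(y)\mid y\in\Omega\cap T(x_k,\delta_k),\ \nabla f(x_k)^T(y-x_k)\le\delta_k\},\qquad\bar\lambda_i^k=H\delta_k/\bar s_i^{\,k}.\tag{16}$$

**Lemma 6.2.** *The numbers (16) lie between $2^{-O(B)}$ and $2^{O(B)}$, and $s_*\le\bar s^{\,k}$, $\lambda_*\le\bar\lambda^k$. If $t_l\ge t_k$, then $\bar s^{\,l}\le H\bar s^{\,k}$ and $\bar\lambda^l\le H\bar\lambda^k$.*

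*Proof.* Let $\sigma_i(\delta)=\max\{s_i(y)\mid y\in\Omega,\ e(y)\le\delta\}$. The segment from $x_*$ to $0$ shows that $\sigma_i(\delta_k)\ge2^{-5B}\delta_k$. Strong convexity gives $\sigma_i(\delta_k)\le2^{O(B)}$.

The function $\sigma_i$ is nonnegative, nondecreasing and concave. Hence $\delta/\sigma_i(\delta)$ is also nondecreasing. Clearly $[s_*]_i\le\sigma_i(\delta)$, and (5) gives $[\lambda_*]_i\le\delta/\sigma_i(\delta)$.

By (7) and convexity, every $y\in\Omega$ with $e(y)\le\delta_k$ is feasible in (16). By (6), every point feasible in (16) has $e(y)\le H\delta_k$. Therefore

$$\sigma_i(\delta_k)\le\bar s_i^{\,k}\le H\sigma_i(\delta_k),\qquad\frac{\delta_k}{\sigma_i(\delta_k)}\le\bar\lambda_i^k\le H\frac{\delta_k}{\sigma_i(\delta_k)}.$$

All the assertions follow. □

When the level rises by $J$, the product $\bar s_i\bar\lambda_i$ is divided by $2^J$. So one of its factors is divided by at least $2^{J/2}$. The algorithm predicts that the corresponding component of $(s_*,\lambda_*)$ is much smaller still.

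**Algorithm 6.1: Main method**

Set $(x_0,t_0)=(0,-4B)$, and obtain $(x_1,t_1)$ from Algorithm 4.1 with $\tilde x=0$. Compute (16) at every iterate. For $k\ge1$, while $t_k<B$, perform the following steps.

**Step 1.** *Choose the penalties*

Put $J=t_k-t_{k-1}$, $\theta=2^{-3J}$ and

$$I=\{i\mid(\bar s_i^{\,k})^2\le2^{-J}(\bar s_i^{\,k-1})^2\}.$$

Set $p_i=\theta^{-1}\bar\lambda_i^k/\bar s_i^{\,k}$ for $i\in I$, and $p_i=\theta\bar\lambda_i^k/\bar s_i^{\,k}$ for $i\notin I$.

**Step 2.** *Minimize without constraints*

Use Algorithm 5.1 to find $\hat x$ with $f_p(\hat x)\le\min f_p+\theta\delta_k$.

**Step 3.** *Restore feasibility*

Solve (8) for $f$, with $x=\hat x$ and $\delta=(mH+1)\theta\delta_k$. Let $\tilde x$ be its solution, or $\tilde x=x_k$ if it is infeasible. Obtain $(x_{k+1},t_{k+1})$ from Algorithm 4.1.

By Lemma 6.2, Step 2 is an instance of Theorem 5.1 with a parameter of order $O(B)$. In particular, $\|\hat x\|\le2^{O(B)}$.

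**Lemma 6.3.** *For $m\ge1$, Algorithm 6.1 stops after $O(m\log^2B)$ iterations.*

*Proof.* Call iteration $k$ *successful* if

$$[s_*]_i\le\theta\bar s_i^{\,k}\quad\forall\,i\in I,\qquad[\lambda_*]_i\le\theta\bar\lambda_i^k\quad\forall\,i\notin I.$$

In that case both $p_i[s_*]_i^2$ and $[\lambda_*]_i^2/p_i$ are at most $\theta H\delta_k$, for every $i$. Lemmas 6.1 and 4.1(a), together with $J\ge\Gamma$, give

$$e(\tilde x)\le K(mH+1)2^{-3J}\delta_k\le2^{-2J}\delta_k.$$

By (9), either the algorithm stops or $t_{k+1}-t_k\ge2J$. Since $J=O(B)$, there are only $O(\log B)$ consecutive successes.

At an unsuccessful iteration $k$, choose a violated inequality. It concerns a positive component $z$ of $(s_*,\lambda_*)$. Let $\bar z^{\,j}$ be the bound (16) on this component at iteration $j$, and put $a_j=\log(\bar z^{\,j}/z)\ge0$. The violation and the definition of $I$ give

$$a_k<3J,\qquad a_{k-1}\ge a_k+J/2.$$

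For every $j<k$, Lemma 6.2 and $J\ge\Gamma$ now yield

$$a_j\ge a_{k-1}-\log H\ge a_k+J/3\ge\max\{a_k+1,\ \tfrac{10}9a_k\}.$$

At the first failure attributed to $z$ we have $a_k=O(B)$. So only $O(\log B)$ failures can be attributed to $z$. There are $2m$ components, and the bound follows. □

**Theorem 6.1.** *Let $f$ be a convex polynomial of degree at most $d$, and let $B\ge2$ be a given integer. Suppose that:*

- *the coefficients of $f$ and the entries of $A$ and $b$ are real numbers of absolute value at most $2^B$;*
- *$b_i\ge2^{-B}$ for all $i$;*
- *problem (1) has a solution of norm at most $2^B$.*

*Then a point $x\in\Omega$ with $f(x)-f_*\le2^{-B}$ can be computed with $\mathrm{poly}\cdot\log^6B$ operations and $\mathrm{poly}\cdot\log^3B$ linear programs, each with $O(\nu)$ variables and constraints.*

*Proof.* Replace $f$ by $f+2^{-3B-1}\|x\|^2$. This raises the optimal value by at most $2^{-B-1}$. The new problem satisfies Assumption A with parameter $\max\{3B,\Gamma\}$. Apply Theorem 5.1 if $m=0$, and Algorithm 6.1 otherwise. The counts follow from Lemma 4.2, Theorem 5.1 and Lemma 6.3. □

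## 7 Active constraints and quadratic convergence

Now let the data be integers of at most $L\ge2$ bits. Assume only that $f$ is convex of degree at most $d$ and that (1) has a solution. Let $x^\circ$ be the solution of least norm.

Call a quantity *moderate* if it is bounded by $L\,2^{\mathrm{poly}}$, with the bound known in advance. If $B$ is moderate, then $\log B\le\log L+\mathrm{poly}$, so Theorem 6.1 remains efficient.

We use the following consequence of the degree and bit-size bounds for quantifier elimination [5, Theorem 14.16] and Cauchy's root bound.

**Lemma 7.1.** *Let a subset of $\mathbb R$ be defined by a prenex formula with $O(1)$ quantifier blocks and $\mathrm{poly}$ variables. Suppose that its polynomials have degree $\mathrm{poly}$ and integer coefficients of moderate bit length. Then $\big|\log|\xi|\big|$ is moderate for every nonzero boundary point $\xi$ of the set.*

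The point $x^\circ$ is defined by a formula with one universal block. Hence $\log(1+\|x^\circ\|)$ is moderate.

**Lemma 7.2.** *For any moderate integer $B_1$, a point $\bar x$ with $\|\bar x-x^\circ\|\le2^{-B_1}$ can be computed with $\mathrm{poly}\cdot\log^6L$ operations and $\mathrm{poly}\cdot\log^3L$ linear programs.*

*Proof.* For $\mu>0$, let $Z(\mu)$ be the set of $x$ satisfying

$$Ax\le b+\mu^2\mathbf 1,\qquad f(x)+\mu\|x\|^2\le f_*+\mu\|x^\circ\|^2+\mu^2.$$

By (5), such points have $f(x)\ge f_*-\mu^2\|\lambda_*\|_1$. Therefore

$$\|x\|^2\le\|x^\circ\|^2+\mu(1+\|\lambda_*\|_1).$$

As $\mu\downarrow0$, these points remain bounded, and every limit point is a solution of norm at most $\|x^\circ\|$. Thus $Z(\mu)$ shrinks to $x^\circ$.

Consider the values $\mu>0$ for which $Z(\mu)$ contains a point farther than $2^{-B_1}$ from $x^\circ$. This set is empty or has positive infimum. By Lemma 7.1, it does not contain $\mu=2^{-B_2}$ for a suitable moderate $B_2$.

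With one linear program, find a point of least sup-norm in $\Omega$. Consider the minimization of $f+\mu\|x\|^2$ subject to $Ax\le b+\mu^2\mathbf 1$, in coordinates centered at that point. All slacks there are at least $\mu^2$, and the objective is strongly convex. Theorem 6.1 applies with a moderate $B\ge2B_2$ and returns a point of $Z(\mu)$. □

**Theorem 7.1.** *Let $f$ be convex of degree at most $d$, and suppose that (1) has $L$-bit integer data and has a solution. With $\mathrm{poly}\cdot\log^6L$ operations and $\mathrm{poly}\cdot\log^3L$ linear programs one can compute:*

*(a) the set of constraints active at $x^\circ$, and the sign of $f_*$, zero included;*

*(b) a program evaluating a polynomial map $g:\mathbb R^n\to\mathbb R^n$, and a point $y_0$, such that the Newton iterates for $g(y)=0$ satisfy*

$$y_j\in\Omega,\qquad\|y_j-x^\circ\|\le2^{-2^j}\qquad\forall\,j\ge1.$$

*Each Newton iteration costs $\mathrm{poly}$ operations.*

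*Proof.* Let $\pi$ be an integer polynomial of degree $\mathrm{poly}$ whose coefficients have moderate bit length. By Lemma 7.1, there is a moderate $B'$ such that either $\pi(x^\circ)=0$ or $|\pi(x^\circ)|\ge2^{-B'}$. We may also assume that $\pi$ is $2^{B'}$-Lipschitz on the unit ball about $x^\circ$. If $B_1\ge2B'+2$, then $\pi(\bar x)$ determines the sign of $\pi(x^\circ)$.

Taking $\pi=s_i$ and $\pi=f$ proves (a). Every test at $x^\circ$ below is of this kind; ranks are found by testing bordering minors.

*Isolation.* Let $\bar Ax=\bar b$ be the active constraints, and put

$$\mathcal V=\{v\mid\bar Av=0,\ \partial_vf\equiv0\}.$$

The point $x^\circ$ minimizes $f$ on $\{\bar Ax=\bar b\}$. A polynomial that is constant on a segment is constant on its line, and a finite convex function that is constant on a line is invariant in that direction. Hence the minimizers on this affine space form $x^\circ+\mathcal V$. Small displacements from $x^\circ$ along $\mathcal V$ are feasible, so $x^\circ\perp\mathcal V$.

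Thus $x^\circ$ is the only minimizer on $\mathcal A=\{\bar Ax=\bar b\}\cap\mathcal V^\perp$. By (3) and compactness, for some $\beta>0$,

$$e(x)\ge\beta\|x-x^\circ\|^d\quad\text{for }x\in\mathcal A\text{ near }x^\circ.\tag{17}$$

*Deflation.* Start with independent affine equations $g_1,\dots,g_r$ for $\mathcal A$. Cramer's rule provides them with integer coefficients of moderate bit length. We append polynomials that vanish at $x^\circ$, keeping the gradients independent there. Near $x^\circ$, their common zero set is a manifold $\mathcal M\subset\mathcal A$.

Suppose $r<n$. Choose an $r\times r$ minor of the Jacobian that is nonzero at $x^\circ$. Cramer's rule gives polynomial vector fields $Y_1,\dots,Y_{n-r}$ that annihilate every $g_i$ and form a tangent frame of $\mathcal M$ near $x^\circ$.

Let $k\ge1$ be the least integer for which some $Y_{i_1}\cdots Y_{i_k}f(x^\circ)$ is nonzero. Then $k$ is the order of vanishing of $e|_{\mathcal M}$ at $x^\circ$. Optimality and (17) give $2\le k\le d$. These numbers are the entries of the $k$-th differential $\Phi$ of $e|_{\mathcal M}$, a symmetric form on the tangent space.

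The polynomials $Y_{i_2}\cdots Y_{i_k}f$ vanish at $x^\circ$. Append a maximal subset of them that keeps all gradients independent at $x^\circ$. Every tangent vector $v$ of the new manifold satisfies $\Phi(v,\cdot,\dots,\cdot)=0$. So either the new manifold is a point, or $e$ vanishes on it to order greater than $k$. After at most $d-1$ rounds we have $r=n$.

There are $O(1)$ rounds, each with $O(1)$ nested differentiations. Determinants have division-free programs of polynomial length [6]. Hence all these polynomials have degree $\mathrm{poly}$, coefficients of moderate bit length, and programs of length $\mathrm{poly}$.

*Convergence.* We now have $g(x^\circ)=0$ and $\det g'(x^\circ)\ne0$. By Lemma 7.1, $\|g'(x^\circ)^{-1}\|$ is bounded by $2$ raised to a moderate power. So are the second derivatives of $g$ on the unit ball about $x^\circ$. The usual Newton estimate gives a moderate $B_3$ such that

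$$\|y_{j+1}-x^\circ\|\le2^{B_3}\|y_j-x^\circ\|^2\quad\text{whenever}\quad\|y_j-x^\circ\|\le2^{-B_3}.$$

Choose $B_1\ge B_3+1$ in advance and set $y_0=\bar x$. The error bound follows by induction, and the errors decrease. For $j\ge1$ the iterates satisfy the affine equations $\bar Ay_j=\bar b$ exactly. The other slacks remain positive, by the sign estimate at the start of the proof. □

## 8 Lower bounds and bit complexity

The order $\log\log(1/\varepsilon)$ is necessary, as in [11, 14]. The minimizer of $x^4-8x$ is $2^{1/3}$, and a fraction with denominator $q$ is at distance at least a constant times $q^{-3}$ from it. A number computed from fixed integers in $N$ operations has $2^{O(N)}$ bits. So accuracy $\varepsilon$ requires at least a constant times $\log\log(1/\varepsilon)$ operations.

The problem PosSLP [2] asks whether the integer computed from $1$ by a given program of additions, subtractions and multiplications is positive. Let ACTIVE be the problem of deciding whether a given constraint is active at $x^\circ$, for instances satisfying the hypotheses of Theorem 7.1.

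For the upper bound we use the strong polynomiality of linear programming [18], in the following form.

**(SP)** *A linear program with rational data can be solved with a number of operations polynomial in its numbers of variables and constraints.*

**Theorem 8.1.**

*(a) Given (SP), the computation of Theorem 7.1 needs only $\mathrm{poly}\cdot\log^6L$ operations. In particular, ACTIVE and the sign of $f_*$ can be decided in polynomial time with a PosSLP oracle.*

*(b) For $d\ge4$, PosSLP can be decided in polynomial time with one call to ACTIVE, on an instance with a strongly convex objective and $m=1$.*

*Proof.* All numbers generated from integer data are rational, so (SP) applies to every linear program. A polynomial number of operations on integer inputs can be simulated in polynomial time with a PosSLP oracle [2]. This proves (a).

For (b) we encode a program in a convex problem, as was done for semidefinite programming in [19]. Let the program compute $a_0=1,a_1,\dots,a_N$. Replacing its output $a$ by $2a-1$, we may assume $a_N\ne0$.

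Define homogeneous quadratic maps $Q_j:\mathbb R^j\to\mathbb R^{j+1}$ as follows. Component $i<j$ of $Q_j(z)$ is $z_0z_i$. Component $j$ is $z_pz_q$ if $a_j=a_pa_q$, and $z_0(z_p\pm z_q)$ if $a_j=a_p\pm a_q$. Thus $Q_j(a_0,\dots,a_{j-1})=(a_0,\dots,a_j)$.

Let $P$ be a sufficiently large constant multiple of $N$. Use blocks of variables $x^0,\dots,x^{P+N}$, where $x^0,\dots,x^P$ are scalars and $x^{P+j}\in\mathbb R^{j+1}$. Put $q_l(z)=z^2$ for $1\le l\le P$ and $q_{P+j}=Q_j$, and define

$$f(x)=\tfrac12\|x\|^2+\|x\|^4-\tfrac14x^0-\gamma\sum_{l\ge1}(x^l)^Tq_l(x^{l-1}).$$

Choose the integer $1/\gamma=N^{O(1)}$ so large that the Hessian of the cubic term has norm at most $\|x\|$, and

$$\gamma\|q_l(z)\|\le\|z\|^2/4,\qquad\gamma\|q_l'(z)\|\le\|z\|/4.$$

Then $\nabla^2f\succeq(1-\|x\|+4\|x\|^2)I\succeq\frac{15}{16}I$. So the unconstrained minimizer $x$ has $\|x\|\le1/2$.

Put $\kappa=1+4\|x\|^2$, $y^0=1/4$ and $y^l=\gamma q_l(x^{l-1})$. Stationarity reads

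$$\kappa x^l=y^l+r^l,\qquad\|r^l\|\le\tfrac14\|x^l\|\,\|x^{l+1}\|,$$

with $x^{P+N+1}=0$. It follows in turn that $\|x^l\|\le2\|y^l\|$, that $\|x^l\|\le2^{-2^l}$, and that $\|r^l\|\le2^{-2^l}\|y^l\|$.

Hence $x^0,\dots,x^P$ are positive. Suitable positive multiples $z^j$ of $x^{P+j}$ satisfy $z^0=1$ and

$$\|z^j-Q_j(z^{j-1})\|\le2^{-2^P}\|Q_j(z^{j-1})\|.$$

On the unit ball about $(a_0,\dots,a_{j-1})$, both $Q_j$ and $Q_j'$ are bounded by some $R=2^{2^{O(N)}}$. By induction and the choice of $P$,

$$\|z^j-(a_0,\dots,a_j)\|\le jR^j2^{-2^P}<1.$$

So the last coordinate of $x$ has the sign of $a_N$. Clear denominators, and require this coordinate to be nonnegative. The constraint is inactive at the constrained solution exactly when $a_N>0$. □

## 9 Conclusions

For convex polynomials of fixed degree, the active constraints can be identified and quadratic convergence can be reached without any nondegeneracy assumption. The initial phase needs a number of operations and linear programs that is polynomial in the dimensions and in the logarithm of the bit length.

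The method is theoretical and has not been implemented. It uses exact arithmetic, its intermediate numbers may be exponentially long, and its polynomial factors grow quickly with $d$. By Theorem 8.1, exact identification in polynomial bit time would place PosSLP in P.

Two questions remain. One is the smallest possible exponent of $\log L$. The other is whether similar bounds hold for the sums of Euclidean norms in the location problems of [3], to which Lemma 2.1 does not apply.
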